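\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}

\title{\bf How Many Modes Does a Partial Al'brekht Feedback Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2020 Krener extended Al'brekht's method to reaction-diffusion equations. He proposed to expand the feedback in closed loop eigenfunctions and to discard the monomials that decay fast. We count the modes that this rule needs on a rod with the standard quadratic criterion and reaction coefficient at most $\pi^2(m-\frac12)^2$, so with at most $m$ unstable modes, as $m\to\infty$. For stabilizable systems with control operator of norm at most one, we find the sharp worst case cutoff beyond which the linear part stabilizes. It corresponds to about $\frac{\sqrt2}{3}(m^3/\log m)^{1/2}$ modes. We then give a single input example with a Fredholm nonlinearity of degree $d$. In it, a small relative error on the LQR ellipsoid takes on the order of $m^3/\log m$ modes if $d=2$, and exponentially many if $d\ge4$. If $d=3$, the number is superpolynomial if and only if the gaps between sums of two squares are subpolynomial. In the same example it suffices, for each $d$, to keep all monomials in the slowest $(m^3/\log m)^{1/2}$ modes. No monotone selection of monomials improves on this by more than a constant factor.
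\end{abstract}

\section{Introduction}

A feedback law for a partial differential equation must be cut down to finitely many terms before it can be used. Consider the plant
\begin{equation}\label{plant}
z_t=z_{xx}+F(x)z+Bu+f(z),\qquad z_x(0,t)=z_x(1,t)=0,
\end{equation}
on $[0,1]$. Here $F$ is real and bounded, $B$ is a bounded operator from a Hilbert space of controls into $L^2(0,1)$, and $f$ is a sum of Fredholm integral operators of degree two and higher. The criterion is
\begin{equation}\label{crit}
\frac12\int_0^\infty \|z\|^2+\|u\|^2\,dt .
\end{equation}

Al'brekht's method \cite{Al} produces the Taylor polynomials of the optimal cost and the optimal feedback. Krener \cite{Kr1} carried it over to such plants. He used the coordinates $\zeta_n=\ip{z}{\psi_n}$, where the $\psi_n$ are the left eigenfunctions of the closed loop of the Linear Quadratic Regulator (LQR), with eigenvalues $-\omega_n$. His \emph{partial feedback} with cutoff $\Lambda$ keeps a monomial $\zeta_{n_1}\cdots\zeta_{n_d}$ only if
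\begin{equation}\label{rule}
\omega_{n_1}+\cdots+\omega_{n_d}\le\Lambda .
\end{equation}
It involves $N(\Lambda)=\#\{n:\omega_n\le\Lambda\}$ modes. In his example $F=0$ and $B=I$, and two modes did nearly as well in simulation as the full cubic feedback of a Galerkin model. He concluded that the method rests on computing a few of the slowest eigenfunctions.

We ask how far this can be pushed when the plant is unstable. For a large integer $m$ put
\[
a=\pi^2\left(m-\tfrac12\right)^2,\qquad
T=\sum_{n=0}^{m-1}(a-\pi^2n^2)\sim\tfrac23\pi^2m^3,\qquad
\nu=\left(\frac{m^3}{\log m}\right)^{1/2}.
\]
If $F=a$ there are exactly $m$ unstable eigenvalues, and $T$ is their sum. We assume throughout that $F\le a$, that $\|B\|\le1$, and that the linear part of (\ref{plant}) is stabilizable.

Theorem \ref{T1} shows that every cutoff above $(1+o(1))T/\log T$ gives a stabilizing linear part, however weakly controllable the plant is. This cutoff keeps at most $(\sqrt2/3+o(1))\nu$ modes. The threshold is best possible, including its constant.

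The nonlinear terms can be far more demanding. We study a single input example with $F=a$ and a Fredholm nonlinearity of degree $d$, with polynomial kernels that do not depend on $m$. We require a small fixed relative error in the degree $d$ part of the feedback, uniformly on a sublevel set of the LQR cost. Theorems \ref{T2} and \ref{T3} give the following numbers of modes.
\begin{center}
\begin{tabular}{ll}
\hline
Selection of monomials & Modes needed\\
\hline
Rule (\ref{rule}), $d=2$ & of order $m^3/\log m$\\
Rule (\ref{rule}), $d=3$ & at least of order $(m^3/\log m)^2$\\
Rule (\ref{rule}), $d\ge4$ & between $e^{cm}$ and $e^{Cm}$\\
Best monotone selection, any $d\ge2$ & of order $(m^3/\log m)^{1/2}$\\
\hline
\end{tabular}
\end{center}
For $d=3$, superpolynomial growth is equivalent to a classical conjecture on sums of two squares. Theorem \ref{T4} shows that the errors matter. In the example a partial feedback can be exponentially worse than the linear feedback, in excess cost or in basin of attraction, even if the whole linear gain is kept.

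The cause is that the unstable poles magnify the coordinate $\zeta_n$ by about $e^{2T/\omega_n}$. These large quantities cancel in the full feedback, and a selection that cuts through them destroys the cancellation. The rule (\ref{rule}) is essentially a sphere in the lattice of indices. Whether it can avoid such a cut depends on the gaps between sums of $d-1$ squares.

Section 2 describes the LQR in closed loop coordinates, and Section 3 treats the partial linear feedback. Section 4 contains the example and its error estimates. In Section 5 we count the modes.

Several earlier works are close to ours. Breiten, Kunisch and Pfeiffer \cite{BKP} estimate the error of the complete Taylor feedback of a fixed bilinear system, and Krener \cite{Kr2} treats boundary control. Corbin and Kramer \cite{CK} keep the linear gain and reduce the higher terms by a different method. Spillover under truncation in \emph{open loop} modes has a large literature, see \cite{GM,SF}, and our stability test is a small gain argument of that kind. The nearest in mechanism is the work of Grigoriev and Handel \cite{GH}. They found that localized control of a long unstable system leads to nearly parallel closed loop eigenfunctions and exponentially large transients. The same ill conditioning is known in pole placement \cite{MX}. We know of no earlier bounds, in terms of $m$, on the number of modes required by (\ref{rule}). Among our tools, the square root solution of a symmetric Riccati equation is classical, the return difference identity is Kalman's \cite{Ka}, and the use of a Blaschke product for the unstable poles follows \cite{FL}.

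\section{The LQR in Closed Loop Coordinates}

Let $A=\partial_x^2+F$ with Neumann boundary conditions. Its eigenvalues satisfy $\lambda_n\le a-\pi^2n^2$ for $n\ge0$, so the positive ones have sum at most $T$. By \cite[Section 6.2]{CZ} the Riccati equation
\begin{equation}\label{ric}
2\re\ip{Az}{Pz}+\|z\|^2=\|B^*Pz\|^2,\qquad z\in D(A),
\end{equation}
has exactly one bounded nonnegative solution $P$. The optimal gain is $K=-B^*P$, and $A_c=A+BK$ is exponentially stable. Moreover
\begin{equation}\label{Pnorm}
\|z\|_P^2:=\ip{Pz}{z}=\int_0^\infty\|e^{tA_c}z\|^2+\|Ke^{tA_c}z\|^2\,dt .
\end{equation}

The operator $M=(A^2+BB^*)^{1/2}$ has domain $D(A)$ and compact resolvent. Let $e_n$ be a real orthonormal basis with $Me_n=\omega_ne_n$.

\begin{lemma}\label{L1}
We have $0\le M-|A|\le1$ and $P=(M-A)^{-1}$. The eigenvalues of $A_c$ are the $-\omega_n$. Its left eigenfunctions are $\psi_n=Pe_n$, its right eigenfunctions are $v_n=(\omega_n-A)e_n$, and $\ip{v_i}{\psi_j}=\delta_{ij}$.
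\end{lemma}

\begin{proof}
The first claim follows from $A^2\le M^2\le(|A|+1)^2$ and the operator monotonicity of the square root. So $X=M-A=(|A|-A)+(M-|A|)$ is self adjoint and nonnegative, with compact resolvent. For $p\in D(A)$,
\begin{equation}\label{sq}
\|Ap+Xp\|^2=\|Ap\|^2+\|B^*p\|^2 .
\end{equation}
Suppose $Xp=0$. Then $B^*p=0$ and $(|A|-A)p=0$, so $p$ is a combination of the finitely many eigenfunctions with $\lambda_n\ge0$. Also $XAp=M^2p-A^2p=0$, so the kernel of $X$ is invariant under $A$. If it were nonzero it would contain an eigenfunction with $\lambda_n\ge0$ annihilated by $B^*$, contrary to stabilizability.

Hence $X^{-1}$ is bounded. With $p=X^{-1}z$, equation (\ref{sq}) becomes (\ref{ric}), so $P=X^{-1}$. Now (\ref{ric}) gives $PA_c=-AP-I=-MP$ on $D(A)$. The remaining claims follow because $Pv_n=e_n$.
\end{proof}

Since $Pz=\sum\zeta_ne_n$ lies in $D(M)$ and $M-A\le2M$,
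\begin{equation}\label{exp}
Kz=-\sum_n\zeta_nB^*e_n,\qquad \|z\|_P^2\le2\sum_n\omega_n|\zeta_n|^2<\infty .
\end{equation}
Applying the inequality to tails shows that $z=\sum\zeta_nv_n$ with convergence in $\|\cdot\|_P$.

Next we introduce the return difference and a product over the unstable poles,
\[
R(s)=I+B^*P(s-A)^{-1}B,\qquad \beta(s)=\prod_{\lambda_j>0}\frac{s+\lambda_j}{s-\lambda_j}.
\]
Direct multiplication gives
\begin{equation}\label{inv}
R(s)^{-1}=I-B^*P(s-A_c)^{-1}B,\qquad (s-A_c)^{-1}B=(s-A)^{-1}BR(s)^{-1}.
\end{equation}

\begin{lemma}\label{L2}
If $\omega_n>a$ then
\begin{equation}\label{key}
B^*\psi_n=\frac{R(\omega_n)}{2\omega_n}\,B^*e_n .
\end{equation}
For $\re s\ge0$, away from the poles, $\|R(s)\|\le|1+1/s|\,|\beta(s)|$. If the control is scalar then also $|R(s)|\ge|\beta(s)|$.
\end{lemma}

\begin{proof}
From $(\omega_n^2-A^2)e_n=BB^*e_n$ we get $(\omega_n-A)^{-1}BB^*e_n=2\omega_ne_n-v_n$. Applying $B^*P$ gives (\ref{key}).

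Let $\xi\ne0$ be real and $z=(i\xi-A)^{-1}Bu$. Then $\re\ip{Az+Bu}{Pz}=0$, so (\ref{ric}) yields Kalman's identity
\[
\|R(i\xi)u\|^2=\|u\|^2+\|z\|^2 .
\]
Here $\|z\|\le\|u\|/|\xi|$. The function $sR(s)/((s+1)\beta(s))$ is bounded and analytic on the closed right half plane, and its norm is at most one on the imaginary axis. The maximum principle gives the upper bound.

Now let $Bu=gu$ with $u$ scalar. Let $\phi$ be an eigenfunction of $A$ with eigenvalue $\lambda_j>0$, and put $z=(\lambda_j-A_c)^{-1}g$. Pairing $(\lambda_j-A_c)z=g$ with $\phi$ gives $\ip{Pz}{g}\ip{g}{\phi}=\ip{g}{\phi}$, and $\ip g\phi\ne0$ by stabilizability. So $1/R$ vanishes at $\lambda_j$ by (\ref{inv}). Thus $\beta/R$ is bounded and analytic on the half plane, with modulus at most one on the axis. This gives the lower bound.
\end{proof}

By the \emph{single input rod} we mean the case $F=a$ and $Bu=gu$, where $\|g\|\le1$ and every coefficient $b_n=\ip{g}{\phi_n}$ is nonzero. Here $\phi_0=1$, $\phi_n=\sqrt2\cos n\pi x$ and $\lambda_n=a-\pi^2n^2$. In the notation of \cite{Kr1} this is the kernel $G^{[1]}(x,x_1)=g(x)$, through which only the mean of a distributed control acts. On $(a,\infty)$ the function $R$ is real, never vanishes and tends to one. So Lemma \ref{L2} gives
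\begin{equation}\label{Rb}
e^{2T/s}\le R(s)\le2e^{2T/(s-a)},\qquad s>a .
\end{equation}

The numbers $|\lambda_n|/\pi^2$ lie in $\mathbb Z+\frac14$ for $n<m$ and in $\mathbb Z-\frac14$ for $n\ge m$. Hence the $|\lambda_n|$ are at least $\pi^2/2$ apart. By Lemma \ref{L1} and the min-max principle we can label the closed loop modes so that $|\lambda_n|\le\omega_n\le|\lambda_n|+1$. Then every $\omega_n\ge m$, and
\begin{equation}\label{order}
\omega_i<\omega_{2m}<\omega_{2m+1}<\cdots\quad(i<2m),\qquad
\tfrac34\pi^2n^2\le\pi^2n^2-a\le\omega_n\le\pi^2n^2\quad(n\ge2m).
\end{equation}
Put
\[
k_n=\ip{e_n}{g},\qquad y_n=\ip{v_n}{g},\qquad \gamma_n=\ip{\psi_n}{g},
\]
and choose the sign of $e_n$ so that $k_n\ge0$.

\begin{lemma}\label{L3}
For the single input rod, uniformly in $n$ as $m\to\infty$,
\[
k_n=(1+o(1))|b_n|,\qquad y_n=(2+o(1))\omega_nk_n\quad(n\ge m),\qquad |y_n|\le2k_n\quad(n<m).
\]
\end{lemma}

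\begin{proof}
The eigenvalue equation reads $(\omega_n^2-\lambda_j^2)\ip{e_n}{\phi_j}=k_nb_j$. For $j\ne n$ we have $|\omega_n\pm\lambda_j|\ge3$ and $|\omega_n^2-\lambda_j^2|\ge3\omega_n$. So $e_n$ differs from its projection $\alpha\phi_n$ by a vector of norm at most $k_n/(3\omega_n)$. Hence $|\alpha|\to1$ and $\alpha b_n=(1+o(1))k_n$. Finally
\[
y_n=(\omega_n-\lambda_n)\alpha b_n+k_n\sum_{j\ne n}\frac{b_j^2}{\omega_n+\lambda_j},
\]
and the sum has modulus at most $1/3$.
\end{proof}

\section{Partial Linear Feedback}

The linear part of the partial feedback is $K_\Lambda z=-\sum_{\omega_n\le\Lambda}\zeta_nB^*e_n$.

\begin{theorem}\label{T1}
Let $0<\epsilon<1$.

(i) There is $m_0$, depending only on $\epsilon$, with the following property. If $m\ge m_0$, $F\le a$, $\|B\|\le1$ and $(A,B)$ is stabilizable, then $A+BK_\Lambda$ is exponentially stable for every $\Lambda\ge(1+\epsilon)T/\log T$.

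(ii) Consider the single input rod with a fixed $g$ such that $|b_n|\asymp(n+1)^{-r}$, where $r>\frac12$. Put
\[
\Lambda_*=\frac{4}{3+2r}\,\frac{T}{\log T}.
\]
For large $m$, the operator $A+BK_\Lambda$ has a positive eigenvalue whenever $a\le\Lambda\le(1-\epsilon)\Lambda_*$. It is exponentially stable whenever $\Lambda\ge(1+\epsilon)\Lambda_*$.
\end{theorem}

\begin{proof}
The operator $A+BK_\Lambda$ has compact resolvent and generates an analytic semigroup, so its eigenvalues decide stability. Let $\re s\ge0$ and put $w=(K_\Lambda-K)z$. The eigenvalue equation becomes $z=(s-A_c)^{-1}Bw$, that is, $(s+\omega_n)\zeta_n=\ip{w}{B^*\psi_n}$ for all $n$. For $\Lambda\ge a$ we may use (\ref{key}). So $s$ is an eigenvalue if and only if $L(s)w=w$ for some $w\ne0$, where
\[
L(s)w=\sum_{\omega_n>\Lambda}\ip{B\Phi(\omega_n)w}{e_n}\,B^*e_n,\qquad
\Phi(\omega)=\frac{R(\omega)^*}{2\omega(s+\omega)} .
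\]

(i) Let $E_\omega$ be the orthogonal spectral projection of $M$ for $(\Lambda,\omega]$. Writing $\Phi(\omega_n)=-\int_{\omega_n}^\infty\Phi'$ gives
\[
L(s)=-\int_\Lambda^\infty B^*E_\omega B\,\Phi'(\omega)\,d\omega,\qquad
\|L(s)\|\le\int_\Lambda^\infty\|\Phi'(\omega)\|\,d\omega .
\]
Choose $\eta>0$ with $(1-\eta)(1+\epsilon)>1$. On the disc of radius $\eta\omega$ about any $\omega\ge\Lambda$, Lemma \ref{L2} gives
\[
\|R\|\le2\exp\frac{2T}{(1-\eta)\Lambda-a}\le T^{2-\eta'} .
\]
The last inequality holds for large $m$, with $\eta'>0$ depending only on $\epsilon$, because $a=o(T/\log T)$. Cauchy's estimate and $|s+\omega|\ge\omega$ now give $\|\Phi'(\omega)\|\le C_\eta T^{2-\eta'}\omega^{-3}$. Hence $\|L(s)\|\le C_\eta T^{2-\eta'}\Lambda^{-2}<1$ for large $m$.

(ii) Now $L$ is scalar,
\[
L(s)=\sum_{\omega_n>\Lambda}\frac{k_n^2R(\omega_n)}{2\omega_n(s+\omega_n)},
\]
and every $R(\omega_n)$ in the sum is positive. If $L(0)<1$ there is no eigenvalue with $\re s\ge0$. If $L(0)>1$ then $L(s)=1$ for some $s>0$. Also $L(0)$ is nonincreasing in $\Lambda\ge a$.

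Take $\Lambda=\theta T/\log T$ with $\theta>0$ fixed. Lemma \ref{L3} and (\ref{Rb}) give $L(0)\le C\Lambda^{-3/2-r}T^{2/\theta+o(1)}$. For any fixed $\eta>0$, the terms with $\omega_n\le(1+\eta)\Lambda$ give $L(0)\ge c_\eta\Lambda^{-3/2-r}T^{2/((1+\eta)\theta)}$. Therefore
\[
L(0)=T^{2/\theta-3/2-r+o(1)} .
\]
The exponent changes sign at $\theta=4/(3+2r)$.
\end{proof}

Letting $r$ decrease to $\frac12$ shows that the constant in (i) cannot be lowered. Part (ii) makes no claim about cutoffs below $a$. Since $M\ge|A|$, we have $N(\Lambda)\le1+\sqrt{\Lambda+a}/\pi$. For the rod this is an equality up to $O(1)$ when $\Lambda\ge2a$. So the cutoff $T/\log T$ corresponds to $(\sqrt2/3+o(1))\nu$ modes.

If $f$ is smooth from $H^1$ to $L^2$, the principle of linearized stability \cite[Section 5.1]{He} transfers both conclusions to the origin of (\ref{plant}) under a partial feedback of any degree.

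\section{Example}

Fix $d\ge2$ and let $g(x)=(1-x)^2$. Then $b_0=\frac13$ and $b_n=2\sqrt2/(\pi n)^2$. Consider the single input rod
\begin{equation}\label{ex}
z_t=z_{xx}+az+g(x)\left(u+\ip{z}{g}^d\right)
\end{equation}
with Neumann boundary conditions and the criterion (\ref{crit}). Its nonlinearity has the Fredholm kernel $g(x)g(x_1)\cdots g(x_d)$. From now on states are real and $m$ is large. The positive constants $c,C$ may change from line to line, and they depend only on $d$ unless a subscript says otherwise.

Put $y_z(t)=\ip{e^{tA_c}z}{g}$ and $k_z(t)=-Ke^{tA_c}z$. The first of Al'brekht's equations beyond the Riccati equation that has a nonzero source is
\[
D\pi^{[d+1]}(z)A_cz+\ip{Pz}{g}\ip{z}{g}^d=0 .
\]
Its solution is $\pi^{[d+1]}(z)=\int_0^\infty k_zy_z^d\,dt$. So the Al'brekht feedback of degree $d$ is $u=Kz+\kappa(z)$, where
\begin{equation}\label{kap}
\kappa(z)=-D\pi^{[d+1]}(z)g=-\int_0^\infty k_g\,y_z^d+d\,y_g\,k_z\,y_z^{d-1}\,dt .
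\end{equation}

We use the same letter for a homogeneous polynomial and for its symmetric multilinear form. For $\mathbf n=(n_1,\dots,n_d)$ put $\kappa_{\mathbf n}=\kappa(v_{n_1},\dots,v_{n_d})$. A \emph{selection} is a finite set $\cS$ of such tuples that is invariant under permutations. It defines
\[
\kappa_{\cS}(z)=\sum_{\mathbf n\in\cS}\kappa_{\mathbf n}\,\zeta_{n_1}\cdots\zeta_{n_d}.
\]
It is \emph{monotone} if a tuple stays in $\cS$ whenever an index is replaced by that of a slower mode. The selection $\cS_\Lambda$ given by (\ref{rule}) is monotone. So is the \emph{box} $\{0,\dots,N-1\}^d$ of side $N\ge2m$. We measure the relative error on a sublevel set of the LQR cost,
\[
\|q\|_*=\sup_{\|z\|_P\le1}|q(z)|,\qquad \cE(\cS)=\frac{\|\kappa-\kappa_{\cS}\|_*}{\|\kappa\|_*}.
\]
By polarization, $|q(z_1,\dots,z_d)|\le C\|q\|_*\prod\|z_i\|_P$.

By (\ref{inv}) the Laplace transforms of $k_g$ and $y_g$ are
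\begin{equation}\label{lap}
\hat k_g(s)=1-\frac1{R(s)},\qquad \hat y_g(s)=\frac{h(s)}{R(s)},\qquad h(s)=\sum_j\frac{b_j^2}{s-\lambda_j}.
\end{equation}
Lemma \ref{L2} also gives
\begin{equation}\label{gP}
\|g\|_P^2=\lim_{s\to\infty}s(R(s)-1)\le2T+1\le Cm^3 .
\end{equation}

\begin{lemma}\label{L4}
We have $\sup_t|y_z(t)|\le Cm^{-1/2}\|z\|_P$, $\|y_g\|_{L^2}\le C/m$ and $\|\kappa\|_*\le Cm^{-d/2}$.
\end{lemma}

\begin{proof}
Let $\|z\|_P\le1$. The coefficients $z_j(t)=\ip{e^{tA_c}z}{\phi_j}$ tend to zero and satisfy $\dot z_j=\lambda_jz_j-b_jk_z$. We integrate forward from $0$ when $j\ge m$ and backward from $\infty$ when $j<m$. For $t\ge0$ this gives
\[
y_z(t)=\sum_{j\ge m}b_jz_j(0)e^{-|\lambda_jt|}-\frac1{2\pi}\int_{\mathbb R}e^{i\xi t}h(i\xi)\hat k_z(i\xi)\,d\xi .
\]
Lemma \ref{L1} implies $P\ge(|A|-A+1)^{-1}$, so
\[
\sum_{j\ge m}|b_jz_j(0)|\le\Big(\sum_{j\ge m}b_j^2(2|\lambda_j|+1)\Big)^{1/2}\le Cm^{-1/2}.
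\]
By (\ref{Pnorm}), $\|k_z\|_{L^2}\le1$. Splitting the next sum at $j=m/2$ gives
\[
\|h(i\,\cdot)\|_{L^2}\le C\sum_jb_j^2|\lambda_j|^{-1/2}\le C/m .
\]
Each $e^{-|\lambda_jt|}$ is the Fourier transform of a probability density. Hence $y_z(t)=\int e^{i\xi t}\varphi(\xi)\,d\xi$ for $t\ge0$, with $\|\varphi\|_{L^1}\le Cm^{-1/2}$. This proves the first claim.

On the imaginary axis $|R|\ge1$. So (\ref{lap}) gives the second claim and $|\hat k_g(i\xi)|\le2$. Representing $y_z^d$ by the $d$th convolution power of $\varphi$, we find $|\int k_gy_z^d\,dt|\le2\|\varphi\|_{L^1}^d$. The other term of (\ref{kap}) is at most $Cm^{-1}m^{-(d-1)/2}$.
\end{proof}

Thus the full feedback is small on the ellipsoid. Its individual terms are not. Let $\sigma=\omega_{n_1}+\cdots+\omega_{n_d}$. Since $y_{v_n}=y_ne^{-\omega_nt}$ and $k_{v_n}=k_ne^{-\omega_nt}$,
\[
-\kappa_{\mathbf n}=\hat k_g(\sigma)\prod_iy_{n_i}+\hat y_g(\sigma)\sum_ik_{n_i}\prod_{l\ne i}y_{n_l}.
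\]
Suppose every $n_i\ge2m$. Then all the factors are positive, $y_{n_i}\asymp1$ by Lemma \ref{L3}, and $\hat k_g(\sigma)\ge1-e^{-2T/\sigma}$. So
\begin{equation}\label{sign}
-\kappa_{\mathbf n}\ge c\min(1,T/\sigma)\qquad\text{if all }n_i\ge2m .
\end{equation}
Also $2T\ge\pi^2m^3$ for large $m$. So (\ref{key}), (\ref{Rb}) and Lemma \ref{L3} give
\begin{equation}\label{gam}
c\,n^{-4}e^{m^3/n^2}\le\gamma_n\le Cn^{-4}e^{2T/(\omega_n-a)},\qquad n\ge2m .
\end{equation}
These two facts yield lower bounds for the error.

\begin{lemma}\label{L5}
We have $\|\kappa\|_*\asymp m^{-d/2}$. There is $\delta_d\in(0,1)$ such that the following hold for every monotone selection $\cS$.

(a) If $(10m,\dots,10m)\notin\cS$ then $\cE(\cS)>\delta_d$.

(b) Let $n,j_2,\dots,j_d$ lie between $2m$ and $J$. If $(2m,j_2,\dots,j_d)\in\cS$ and $(n,j_2,\dots,j_d)\notin\cS$, then
\[
\cE(\cS)\ge e^{m^3/n^2}J^{-d-7}.
\]
\end{lemma}

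\begin{proof}
(a) Let $z=\sum_{10m\le n<11m}v_n$. Then $\|z\|_P\le Cm^{3/2}$ by (\ref{exp}). Monotonicity gives $\kappa_{\cS}(z)=0$, while $|\kappa(z)|\ge cm^d$ by (\ref{sign}). So $\|\kappa-\kappa_{\cS}\|_*\ge cm^{-d/2}$, and Lemma \ref{L4} gives (a). The empty selection gives the lower bound for $\|\kappa\|_*$.

(b) Since $g=\sum\gamma_iv_i$ in the norm $\|\cdot\|_P$,
\[
(\kappa-\kappa_{\cS})(g,v_{j_2},\dots,v_{j_d})=\sum_{i:\,(i,j_2,\dots,j_d)\notin\cS}\gamma_i\,\kappa_{(i,j_2,\dots,j_d)} .
\]
By monotonicity and (\ref{order}), every $i$ in this sum exceeds $2m$. So all its terms are negative. The term $i=n$ has modulus at least $ce^{m^3/n^2}J^{-6}$. On the other hand $\|g\|_P\le CJ^{3/2}$, $\|v_{j_l}\|_P\le CJ$ and $\|\kappa\|_*\le1$. Polarization gives $\cE(\cS)\ge ce^{m^3/n^2}J^{-d-13/2}$, which implies (b) for large $m$.
\end{proof}

For upper bounds we group the slow modes so that their cancellation survives. Call $\cS$ \emph{saturated below $n_0$} if membership is unchanged whenever an index less than $n_0$ is replaced by another index less than $n_0$. Every selection is saturated below $0$. Put $\Gamma(n_0)=1+\sum_{n\ge n_0}\gamma_n^2$.

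\begin{lemma}\label{L6}
If $\cS$ is saturated below $n_0$ and contains the box of side $N\ge\max(n_0,2m)$, then
\[
\cE(\cS)\le C\,\Gamma(n_0)^{d/2}\,m^2N^{-3/2}.
\]
Moreover $\Gamma(\lceil\nu\rceil)\le2$ and $\Gamma(0)\le e^{Cm}$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(n_0)$. Substituting $Ae_i=\omega_ie_i-v_i$ in the polarized form of (\ref{ric}) gives
\[
(\omega_i+\omega_j)\ip{Pe_i}{e_j}=\delta_{ij}+\gamma_i\gamma_j .
\]
So a finite sum $p=\sum_{n\ge n_0}\alpha_n\sqrt{\omega_n}\,e_n$ satisfies $\|p\|_P^2\le\Gamma\sum\alpha_n^2$. Since $\sum\alpha_n\sqrt{\omega_n}\,\zeta_n=\ip{Pz}{p}\le\|z\|_P\|p\|_P$, we get
\begin{equation}\label{bessel}
\sum_{n\ge n_0}\omega_n\zeta_n^2\le\Gamma\|z\|_P^2 .
\end{equation}

By homogeneity and density we may take $\|z\|_P\le\Gamma^{-1/2}$, with finitely many $\zeta_n$ nonzero. Split $z$ into the piece $z'=\sum_{n<n_0}\zeta_nv_n$ and the pieces $\zeta_nv_n$, $n\ge n_0$. By (\ref{exp}) and (\ref{bessel}), $\|z'\|_P\le C$. Put
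\[
Y=|y_{z'}|+\sum_{n\ge n_0}|y_n\zeta_n|e^{-\omega_nt},\qquad
W=|k_{z'}|+\sum_{n\ge n_0}|k_n\zeta_n|e^{-\omega_nt},
\]
and let $Y_N,W_N$ be the same sums over $n\ge N$ alone. Lemma \ref{L3} gives $\sum_ny_n^2/\omega_n\le C/m$ and $\sum_{n\ge N}y_n^2/\omega_n\le C/N$. Together with (\ref{bessel}), (\ref{Pnorm}) and Lemma \ref{L4} this yields
\[
\|Y\|_{L^\infty}\le Cm^{-1/2},\qquad \|W\|_{L^2}\le C,\qquad W_N\le Y_N\le CN^{-1/2}e^{-N^2t}.
\]
By saturation, $(\kappa-\kappa_{\cS})(z)$ is a sum of values of $\kappa$ on distinct $d$-tuples of pieces. Each of these tuples contains a piece of index at least $N$. Hence
\[
|(\kappa-\kappa_{\cS})(z)|\le C\int_0^\infty\big(|k_g|+|y_g|\big)Y_NY^{d-1}+|y_g|\,W\,Y_NY^{d-2}\,dt .
\]
We have $\|Y_N\|_{L^2}\le CN^{-3/2}$. By (\ref{gP}) and Lemma \ref{L4}, $\|k_g\|_{L^2}+\|y_g\|_{L^2}\le Cm^{3/2}$ and $\|y_g\|_{L^\infty}\le Cm$. So the integral is at most $Cm^{2-d/2}N^{-3/2}$. Dividing by $\|\kappa\|_*$ proves the error bound.

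For $n\ge\nu$, (\ref{gam}) gives $\gamma_n\le m^{4/3+o(1)}n^{-4}$. So $\Gamma(\lceil\nu\rceil)\to1$.

Finally $\Gamma(0)=1+\sum_jp_j^2$, where $p_j=\ip{Pg}{\phi_j}$. From $P^{-1}\ge|A|-A$ we get $\sum_{j\ge m}p_j^2\le\|g\|_P^2\le Cm^3$. For $j<m$, the residue of $R$ at $\lambda_j$ is $b_jp_j$. By Lemma \ref{L2} and $|i^2-j^2|\ge(i-j)^2$,
\[
|b_jp_j|\le4a\prod_{i<m,\ i\ne j}\frac{2m^2}{|i^2-j^2|}\le\frac{4a\,(2m^2)^{m-1}}{\big(j!\,(m-1-j)!\big)^2}\le e^{Cm}.
\]
Since $b_j\ge cm^{-2}$, this gives $\Gamma(0)\le e^{Cm}$.
\end{proof}

\section{Partial Feedback of Higher Degree}

Fix a tolerance $0<\delta\le\delta_d$, and call a selection \emph{accurate} if $\cE(\cS)\le\delta$. The statements in this section concern the example (\ref{ex}), for $m$ large in terms of $d$ and $\delta$. Since $m^2\nu^{-3/2}\to0$, Lemma \ref{L6} shows that
\begin{equation}\label{suff}
\cS\text{ is accurate if it is saturated below }\lceil\nu\rceil\text{ and contains the box of side }\lceil\nu\rceil .
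\end{equation}
We first find what the best monotone selection can do.

\begin{theorem}\label{T2}
The box of side $\lceil\nu\rceil$ is accurate. Every accurate monotone selection contains the box of side $\lfloor c\nu\rfloor$. So the smallest accurate monotone selection has on the order of $(m^3/\log m)^{d/2}$ monomials.
\end{theorem}

\begin{proof}
The first claim follows from (\ref{suff}). Let $\cS$ be monotone and accurate. By Lemma \ref{L5}(a) it contains $(2m,\dots,2m)$. Let $n=\lfloor c\nu\rfloor$ with $c^{-2}=\frac32(d+7)$. Then $2m\le n\le m^{3/2}$ and $e^{m^3/n^2}n^{-d-7}\ge1$. By Lemma \ref{L5}(b) with $J=n$, we can raise the indices from $2m$ to $n$ one at a time without leaving $\cS$. Hence $(n,\dots,n)\in\cS$, and monotonicity gives the box.
\end{proof}

Now we turn to the rule (\ref{rule}). Let $N_d(m)$ be the least value of $N(\Lambda)$ for which $\cS_\Lambda$ is accurate. Let $s_1<s_2<\cdots$ be the positive integers that are sums of two squares, and consider the statement
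\begin{equation}\label{gap}
s_{i+1}-s_i=O_\epsilon(s_i^\epsilon)\quad\text{for every }\epsilon>0 .
\end{equation}
This is conjectured, and to our knowledge it is open. The classical upper bound is $O(s_i^{1/4})$ \cite{BC}, and gaps of order $\log s_i$ are known to occur \cite{DEKKM}.

\begin{theorem}\label{T3}
(i) $N_2(m)\asymp m^3/\log m$.

(ii) $c\,(m^3/\log m)^2\le N_3(m)\le e^{Cm}$. Moreover $\log N_3(m)/\log m\to\infty$ if and only if (\ref{gap}) holds.

(iii) If $d\ge4$ then $e^{cm}\le N_d(m)\le e^{Cm}$. In fact $\cE(\cS_\Lambda)\ge e^{cm}$ for every cutoff with $Cm^2\le\Lambda\le e^{cm}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} By Lemma \ref{L5}(a) and (\ref{order}), accuracy requires $\Lambda\ge75d\pi^2m^2$. We assume this, so $N(\Lambda)\asymp\sqrt\Lambda$. Put $\rho=\Lambda/\pi^2-4m^2\ge70dm^2$. Suppose there are integers with
\begin{equation}\label{rep}
j_2,\dots,j_d\ge2m,\qquad \rho-H\le j_2^2+\cdots+j_d^2\le\rho .
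\end{equation}
By (\ref{order}), $\theta=\Lambda-\omega_{j_2}-\cdots-\omega_{j_d}$ satisfies $\omega_{2m}\le\theta\le C(m^2+H)$. Let $n>2m$ be the first index with $\omega_n>\theta$. Then $n^2\le\theta$, and all the indices are at most $\sqrt\Lambda$. Lemma \ref{L5}(b) gives
\begin{equation}\label{low}
\cE(\cS_\Lambda)\ge\Lambda^{-C}\exp\frac{cm^3}{m^2+H}.
\end{equation}

If $d=2$, take $j_2=\lfloor\sqrt\rho\rfloor$ and $H=2\sqrt\rho$. The right side of (\ref{low}) exceeds one when $\Lambda^{1/2}$ is at most a small multiple of $m^3/\log m$.

If $d=3$, we make the greedy choice of \cite{BC}. Take $j_2=\lfloor(\rho-4m^2)^{1/2}\rfloor$, so that $4m^2\le\rho-j_2^2\le4m^2+2\sqrt\rho$. Then take $j_3=\lfloor(\rho-j_2^2)^{1/2}\rfloor$. This gives (\ref{rep}) with $H=C(m+\rho^{1/4})$. The right side of (\ref{low}) exceeds one when $\Lambda^{1/4}$ is at most a small multiple of $m^3/\log m$.

If $d\ge4$, we use the three square theorem \cite[Chapter IV, Appendix]{Se}: every positive integer congruent to $3$ modulo $8$ is a sum of three squares, which are necessarily odd. Write the largest such integer not exceeding $\rho/(4m^2)-(d-4)$ as $i_2^2+i_3^2+i_4^2$ with $i_2,i_3,i_4\ge1$. Put $i_l=1$ for $l\ge5$, and $j_l=2mi_l$. Then (\ref{rep}) holds with $H=32m^2$, so
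\begin{equation}\label{four}
\cE(\cS_\Lambda)\ge e^{cm}\Lambda^{-C}.
\end{equation}
After decreasing $c$, this gives the lower bounds in (iii).

\emph{Upper bounds.} For $\Lambda\ge75d\pi^2m^2$ the selection $\cS_\Lambda$ contains the box of side $\lfloor\sqrt{\Lambda/d}/\pi\rfloor$. Lemma \ref{L6} with $n_0=0$ gives $\cE(\cS_\Lambda)\le e^{Cm}\Lambda^{-3/4}$. So $N_d(m)\le e^{Cm}$ for every $d$.

Now let $d=2$, $n_0=\lceil\nu\rceil$, $j=n_0^2$ and $\Lambda=\omega_j+\pi^2n_0^2$. Then $\Lambda<\omega_{j+1}$. For $i<n_0$, the pair $(i,n)$ is kept exactly when $n\le j$. So $\cS_\Lambda$ is accurate by (\ref{suff}), and $N(\Lambda)=j+1\sim m^3/\log m$.

\emph{The equivalence in (ii).} Assume (\ref{gap}), and fix $0<\epsilon<\frac12$. For large $\tau$ the interval $[\tau-\tau^\epsilon,\tau]$ contains at least two of the $s_i$ and at most one perfect square. So it contains a sum of two positive squares. Hence for every $\tau\ge2$ there is such a sum in $[\tau-C_\epsilon\tau^\epsilon,\tau]$. Apply this to $\tau=\rho/(4m^2)$ and multiply by $4m^2$. We obtain (\ref{rep}) with $H=C_\epsilon m^2\Lambda^\epsilon$. Given $p\ge2$, take $\epsilon=1/(2p)$. For $\Lambda\le m^p$, (\ref{low}) then gives $\cE(\cS_\Lambda)\ge m^{-Cp}\exp(c_p\sqrt m)$, which exceeds one for large $m$. Since $p$ is arbitrary, $\log N_3(m)/\log m\to\infty$.

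Conversely, suppose (\ref{gap}) fails. Then for some $0<\epsilon<\frac12$ there are infinitely many $i$ with $s_{i+1}-s_i\ge s_i^\epsilon$. For such an $i$ put
\[
m=\lfloor s_i^{\epsilon/3}\rfloor,\qquad \Lambda=\pi^2\left(s_i+\tfrac12m^3\right).
\]
The gap has length at least $m^3$, and $m^6\le s_i\le(m+1)^{3/\epsilon}$. Every index satisfies $|\omega_n-\pi^2n^2|\le a+1$. So for $n_1<\lceil\nu\rceil$, uniformly in $n_2$ and $n_3$,
\[
\omega_{n_1}+\omega_{n_2}+\omega_{n_3}=\pi^2(n_2^2+n_3^2)+o(m^3).
\]
Such a triple is therefore kept exactly when $n_2^2+n_3^2\le s_i$, whatever $n_1$ is. By (\ref{suff}), $\cS_\Lambda$ is accurate. Thus $N_3(m)\le C(m+1)^{3/(2\epsilon)}$ for infinitely many $m$.
\end{proof}

Finally we show how these errors affect the closed loop. We keep the whole linear gain, so the instability in Theorem \ref{T1} plays no part. For a continuous homogeneous polynomial $q$ of degree $d$, let $J_q(z^0)$ be the cost (\ref{crit}) of the feedback $u=Kz+q(z)$ from the state $z^0$. Its leading excess cost over the full Al'brekht feedback of degree $d$ is
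\[
\Delta_q(z)=\lim_{\epsilon\to0}\epsilon^{-2d}\big(J_q(\epsilon z)-J_\kappa(\epsilon z)\big).
\]
The choice $q=0$ is the linear feedback. Write $\kappa_\Lambda=\kappa_{\cS_\Lambda}$.

\begin{theorem}\label{T4}
(i) Let $d\ge4$. For every cutoff with $Cm^2\le\Lambda\le e^{cm}$,
\[
\sup_{\|z\|_P\le1}\Delta_{\kappa_\Lambda}(z)\ge e^{cm},\qquad\text{whereas}\qquad \sup_{\|z\|_P\le1}\Delta_0(z)\le Cm^{-d}.
\]

(ii) Let $d=2$. The linear feedback and the full quadratic feedback both drive every state with $\|z^0\|_P\le cm^{-1/2}$ to zero. For each integer $j$ with $2m^2\le j\le e^{cm}$, there is a cutoff with $N(\Lambda)=j+1$ for which the feedback $Kz+\kappa_\Lambda(z)$ creates a nonzero equilibrium with $\|z\|_P\le e^{-cm}$.
\end{theorem}

\begin{proof}
By (\ref{Pnorm}), $e^{tA_c}$ is a contraction for $\|\cdot\|_P$. By (\ref{exp}), (\ref{bessel}) and $\omega_n\ge m$, its norm is also at most $(2\Gamma(0))^{1/2}e^{-mt}\le e^{m(C-t)}$. Together these give
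\begin{equation}\label{decay}
\|e^{tA_c}z\|_P\le Ce^{-t}\|z\|_P .
\end{equation}

(i) We complete the square, as in \cite{Kr1}. Let $V=\frac12\|z\|_P^2+\pi^{[d+1]}(z)$. Along the closed loop with $u=Kz+q(z)$,
\[
\dot V+\tfrac12\|z\|^2+\tfrac12u^2=\tfrac12(q-\kappa)^2-\tfrac12\kappa^2-\kappa\,\ip{z}{g}^d .
\]
The right side is homogeneous of degree $2d$. As $\epsilon\to0$, the solution from $\epsilon z$, divided by $\epsilon$, converges to $e^{tA_c}z$ with a uniform exponential bound. Integrating in time and subtracting the case $q=\kappa$ gives
\[
\Delta_q(z)=\frac12\int_0^\infty\big((q-\kappa)(e^{tA_c}z)\big)^2\,dt .
\]
The bound for $\Delta_0$ follows from Lemma \ref{L4} and (\ref{decay}).

A combination $\varphi$ of exponentials $e^{-\sigma_lt}$ with distinct $\sigma_l>0$ obeys the M\"untz type inequality
\[
\varphi(0)^2\le2\Big(\sum_l\sigma_l\Big)\int_0^\infty\varphi^2\,dt,
\]
see \cite{BE}. Indeed, on the span of these exponentials the nonnegative form $\varphi(0)^2=-2\int_0^\infty\varphi'\varphi\,dt$ has trace $2\sum\sigma_l$. The function $\varphi(t)=\kappa_\Lambda(e^{tA_c}z)$ involves at most $N(\Lambda)^d$ rates, each at most $\Lambda$. So
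\[
\sqrt{2\Delta_{\kappa_\Lambda}(z)}\ge\Lambda^{-C}|\kappa_\Lambda(z)|-\sqrt{2\Delta_0(z)} .
\]
Since $\|\kappa_\Lambda\|_*\ge(\cE(\cS_\Lambda)-1)\|\kappa\|_*$, the claim follows from (\ref{four}) after decreasing $c$.

(ii) For $q=0$ or $q=\kappa$, variation of constants with (\ref{gP}), (\ref{decay}) and Lemma \ref{L4} gives
\[
\|z(t)\|_P\le Ce^{-t}\|z^0\|_P+Cm^{1/2}\int_0^te^{\tau-t}\|z(\tau)\|_P^2\,d\tau .
\]
So $\|z(t)\|_P$ decays exponentially if $\|z^0\|_P\le cm^{-1/2}$. Then so does the scalar forcing $q(z)+\ip zg^2$. Hence the solution is global and tends to zero in $L^2$.

Let $z_*=-A_c^{-1}g$. Its coordinates are $\gamma_n/\omega_n$, and $\|z_*\|_P\le Cm^{3/2}$ by (\ref{gP}) and (\ref{decay}). Put $Q(\Lambda)=\kappa_\Lambda(z_*)+\ip{z_*}{g}^2$. If $Q(\Lambda)\ne0$ then $z_*/Q(\Lambda)$ is an equilibrium.

Let $\Lambda_0=\omega_j+\omega_{2m}$, which is less than $\omega_{j+1}$ because $j\ge2m^2$. The jump of the step function $Q$ at $\Lambda_0$ is
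\[
\sum_{\omega_i+\omega_n=\Lambda_0}\kappa_{(i,n)}\frac{\gamma_i\gamma_n}{\omega_i\omega_n}.
\]
No index in this sum is below $2m$, since the other rate would then lie strictly between $\omega_j$ and $\omega_{j+1}$. By (\ref{sign}) and (\ref{gam}) all the terms are negative, and the term $(2m,j)$ has modulus at least $e^{m/4}j^{-C}$. So $|Q|\ge\frac12e^{m/4}j^{-C}$ either at $\Lambda_0$ or just below it. In both cases $N(\Lambda)=j+1$, and the claim follows for small $c$.
\end{proof}

\section{Conclusion}

For an unstable rod, fast decay of a monomial does not justify discarding it. In the worst case the linear part of the partial feedback is guaranteed to stabilize only beyond about $\frac{\sqrt2}{3}(m^3/\log m)^{1/2}$ closed loop modes. In our example, accuracy under selection by total decay rate takes exponentially many modes from degree four on. Keeping every monomial in the slowest $(m^3/\log m)^{1/2}$ modes removes this loss, and it is optimal up to a constant factor among monotone selections.

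These bounds concern deleting monomials while the other coefficients are left unchanged. They do not apply to feedbacks that are redesigned on a reduced model. They also do not conflict with the simulation in \cite{Kr1}, where there is no positive open loop eigenvalue. Our lower bounds use a scalar control, and those of higher degree use a nonlinearity of rank one. We do not know whether they persist for a fixed multiplier $G(x)$ that vanishes on an interval or, in higher degree, for a pointwise nonlinearity.

\end{document}
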